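\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hg}{\widehat{g}}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf A Short Proof of Kron Reduction\\ for Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Schaft, Besselink and Huijzer gave two theorems on removing the
interior nodes of a nonlinear network, one for reduced graphs without
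cycles and one for general reduced graphs. Both are obtained here from a
single elementary argument, which constructs the currents through the
reduced edges. The argument needs neither their assumption that the
reduced graph is constant nor their integrability conditions.
\end{abstract}

\section{Introduction}

A physical network is often accessible only at some of its nodes, the
`boundary' nodes, while no current enters or leaves at the remaining
`central' nodes. One would then like to replace it by a network on the
boundary nodes alone, drawing the same currents at the same potentials.
This replacement is known as \emph{Kron reduction} \cite{kron}. For linear
resistors it is always possible; see e.g.\ \cite{vds,db}. For monotone
nonlinear resistors there is a classical theory of existence and
uniqueness of solutions, see e.g.\ \cite{duffin,minty}, but it does not say
whether the boundary currents can be produced by resistors placed between
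the boundary nodes.

Van der Schaft, Besselink and Huijzer showed that they can if the reduced
graph has no cycles \cite[Theorem 2.9]{sbh}, and in general under an
additional hypothesis \cite[Theorem 2.10]{sbh}. Their proof, the only one
we know of, identifies the Hessian of the reduced co-content as a Schur
complement, which is a Laplacian matrix by \cite{vds}. It then establishes
shift invariance, rewrites the co-content as a function of all reduced
edge voltages, and shows that this function has a diagonal Hessian. When
there are cycles, the function first has to be redefined at voltages that
violate Kirchhoff's voltage law. This takes a change of coordinates and a
set of integrability conditions.

We keep from \cite{sbh} the setting and the observation that the reduced
Hessian is a Laplacian matrix, but we work throughout with the \emph{edge
currents} as functions of the boundary potentials. A current whose
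gradient is a multiple of the incidence vector of its edge depends only on
the voltage across that edge. This is a first-order counterpart of
\cite[Proposition 2.8]{sbh}, and it holds whether or not there are cycles.
Under the hypothesis of either theorem, such currents can be written down
in one line. No function has to be factored through the edge voltages or
redefined. Apart from calculus, the only tool is the maximum principle on
a graph, which is proved where it is used.

Section~\ref{sec:main} treats the linear case and then derives the two
reduction theorems (Theorems~\ref{thm:tree} and~\ref{thm:general}).
Section~\ref{sec:app} applies them to resistor and memristor networks, and
gives a diode circuit that cannot be reduced. Section~\ref{sec:out}
mentions a remaining question. The Appendix proves the one lemma on linear
networks that we need.

\begin{remark}
Obstructions to reduction are known for power-law networks with three
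boundary nodes; see \cite{klimm} for gas flow and \cite{chen} for general
exponents. In those papers the replacement must obey the same power law as
the original network. Here, as in \cite{sbh}, the reduced edges may have
any conductance functions with positive derivative.
\end{remark}

\section{Nonlinear Kron reduction}\label{sec:main}

\subsection{The linear case}

Fix a connected directed graph with $n\times m$ incidence matrix $D$. Its
nodes are divided into a set $C$ of central nodes, listed first, and a set
$B$ of boundary nodes. We take $|B|\geq2$, since a single boundary node
draws no current.

Call a path \emph{central} if all nodes strictly between its two ends lie
in $C$. In particular, a single edge is a central path. The \emph{reduced
graph} has node set $B$ and one edge, oriented arbitrarily, for each pair
of distinct boundary nodes joined by a central path. Let $\hD$ be its
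incidence matrix, with columns $d_1,\dots,d_{\hat m}$. Cutting a path at
its boundary nodes shows that the reduced graph is connected. Hence
$\im\hD$ consists of all vectors whose entries sum to zero.

\begin{lemma}\label{lem:linear}
Let $L=D\bar GD^\top$, where $\bar G$ is diagonal with positive diagonal
entries, and let the matrices $U$ and $H$ satisfy
\begin{equation}\label{eq:LU}
U=\begin{bmatrix}U_C\\ I\end{bmatrix},\qquad
LU=\begin{bmatrix}0\\ H\end{bmatrix},
\end{equation}
with row blocks indexed by $C$ and $B$. Then $H=\hD W\hD^\top$, where $W$
is diagonal with positive diagonal entries.
\end{lemma}

In circuit terms, $U$ sends the boundary potentials to the potentials of
all nodes, and $H$ sends them to the boundary currents. The lemma is known
\cite{vds,db}. The Appendix gives a direct proof by the classical maximum
principle for discrete harmonic functions; cf.\ \cite{ds,cm}.

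\subsection{Nonlinear networks}

\begin{definition}\label{def:net}
A \emph{nonlinear network} is a connected directed graph in which each
edge $j$ carries a twice differentiable function $G_j:\R\to\R$ with
$G_j''>0$ everywhere.
\end{definition}

The condition $G_j''>0$ is what is called strong convexity in \cite{sbh};
see Example 3.2 and the proof of Lemma 4.2 there. For node potentials
$z=(z_C,z_B)$ put
\[
K(z):=\sum_{j=1}^m G_j\big((D^\top z)_j\big).
\]
The vector $\nabla K(z)$ of nodal currents lies in $\im D$, so its entries
sum to zero. The Hessian $\nabla^2K(z)$ has the form $D\bar GD^\top$ of
Lemma~\ref{lem:linear}, with $\bar G_{jj}=G_j''((D^\top z)_j)$. We write
$x=z_B$ and adopt the solvability assumption
\cite[Assumption 2.4]{sbh}.

\begin{assumption}\label{ass}
There is a differentiable map $x\mapsto z(x)=(z_C(x),x)$ such that
$\frac{\partial K}{\partial z_C}(z(x))=0$ for all $x\in\R^B$.
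\end{assumption}

Set $\hK(x):=K(z(x))$. By the chain rule and Assumption~\ref{ass},
\begin{equation}\label{eq:grad}
\nabla K(z(x))=\begin{bmatrix}0\\ \nabla\hK(x)\end{bmatrix}.
\end{equation}
Thus $\nabla\hK$ is the vector of boundary currents. It is differentiable,
and its entries sum to zero. Differentiating \eqref{eq:grad} gives
\eqref{eq:LU} with $L=\nabla^2K(z(x))$,
$U=\frac{\partial z}{\partial x}(x)$ and $H=\nabla^2\hK(x)$. Therefore
\begin{equation}\label{eq:hess}
\nabla^2\hK(x)=\hD\,W(x)\,\hD^\top ,
\end{equation}
where $W(x)$ is diagonal with diagonal entries $w_j(x)>0$.

In \cite{sbh} the reduced graph is defined, for each $x$, by the nonzero
off-diagonal entries of $\nabla^2\hK(x)$, and Assumption 2.5 there requires
it to be independent of $x$. By \eqref{eq:hess} it is always the graph
defined above, so that assumption is automatically satisfied.

We call the network \emph{Kron reducible} if there are functions
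$\hG_1,\dots,\hG_{\hat m}$ as in Definition~\ref{def:net} such that
\begin{equation}\label{eq:goal}
\hK(x)=\sum_{j=1}^{\hat m}\hG_j(d_j^\top x)\qquad\text{for all }x\in\R^B .
\end{equation}
These functions make the reduced graph into a nonlinear network with the
same boundary currents as the original one. We find them by looking for
the vector $f$ of currents through the reduced edges.

\begin{proposition}\label{prop:current}
Under Assumption~\ref{ass}, the network is Kron reducible if there is a
differentiable map $f:\R^B\to\R^{\hat m}$ with Jacobian
\begin{equation}\label{eq:jac}
\frac{\partial f}{\partial x}(x)=W(x)\,\hD^\top .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:hess} and \eqref{eq:jac}, the vector $\nabla\hK-\hD f$ has
zero Jacobian, so it is constant. Its entries sum to zero, so it lies in
$\im\hD$. After adding a constant vector to $f$ we thus have
$\nabla\hK=\hD f$.

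Row $j$ of \eqref{eq:jac} says that $\nabla f_j(x)=w_j(x)\,d_j$. Hence
$f_j$ is constant on each hyperplane $d_j^\top x=t$. Since
$d_j^\top d_j=2$, this hyperplane contains $td_j/2$, and so
\[
f_j(x)=\hg_j(d_j^\top x),\qquad\text{where }\ \hg_j(t):=f_j(td_j/2).
\]
Moreover $\hg_j'(t)=w_j(td_j/2)>0$. Let $\hG_j$ be a primitive of $\hg_j$.
Both sides of \eqref{eq:goal} have gradient $\hD f$, so they agree once a
constant is added to $\hG_1$.
\end{proof}

Suppose first that the reduced graph has no cycles, that is,
$\ker\hD=0$. Then $\hD$ has a left inverse $P$, and by \eqref{eq:hess}
\[
f(x):=P\,\nabla\hK(x)\quad\text{has Jacobian}\quad
P\hD\,W(x)\hD^\top=W(x)\hD^\top .
\]
This proves \cite[Theorem 2.9]{sbh}, in the following form.

\begin{theorem}\label{thm:tree}
A nonlinear network that satisfies Assumption~\ref{ass} is Kron reducible
if its reduced graph has no cycles.
\end{theorem}

Now allow cycles, and let $F$ be a matrix with $\im F=\ker\hD$. The
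hypothesis of \cite[Theorem 2.10]{sbh} is that equation (22) of that paper
holds with a matrix $S$ that is a Hessian. Evaluated at the edge voltages
$\hD^\top x$, that equation reads
\begin{equation}\label{eq:S}
W(x)=\nabla^2\hG(\hD^\top x)+F\,S(\hD^\top x)\,F^\top
\qquad\text{for all }x\in\R^B,
\end{equation}
where $\hG:\R^{\hat m}\to\R$ is twice differentiable. Multiplying on the
right by $\hD^\top$ removes the last term, because $\hD F=0$. Hence
\[
f(x):=\nabla\hG(\hD^\top x)\quad\text{has Jacobian}\quad
\nabla^2\hG(\hD^\top x)\,\hD^\top=W(x)\hD^\top .
\]
No property of $S$ was used. This proves \cite[Theorem 2.10]{sbh} without
its integrability conditions.

\begin{theorem}\label{thm:general}
A nonlinear network that satisfies Assumption~\ref{ass} is Kron reducible
if \eqref{eq:S} holds for some twice differentiable function $\hG$ and
some matrix-valued function $S$, whether or not $S$ is a Hessian.
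\end{theorem}

\begin{remark}\label{rem:S}
The existence of $S$ in \eqref{eq:S} has to be counted as part of the
hypothesis, both here and in \cite{sbh}. There it is deduced from Lemma
2.6, according to which a symmetric $A$ with $MAM^\top=0$ has the form
$FSF^\top$ whenever $\im F=\ker M$. This is true if $\ker M=0$, which is
all that the acyclic case uses, but it fails for
\[
M=\begin{bmatrix}1&0\end{bmatrix},\qquad
F=\begin{bmatrix}0\\1\end{bmatrix},\qquad
A=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Example~\ref{ex:star} gives a network for which no $S$ exists. One could
instead read the hypothesis of \cite[Theorem 2.10]{sbh} as saying that the
last term of \eqref{eq:S}, whatever its form, equals
$\nabla^2R(\hD^\top x)$ for some function $R$. Theorem~\ref{thm:general}
covers this reading too, with $\hG+R$ in place of $\hG$ and $S=0$.
\end{remark}

\begin{remark}\label{rem:nec}
Conditions \eqref{eq:jac} and \eqref{eq:S} are also necessary. If
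\eqref{eq:goal} holds and the reduced edge $j$ joins $a$ and $b$, then
\begin{equation}\label{eq:nec}
w_j(x)=-\frac{\partial^2\hK}{\partial x_a\partial x_b}(x)
=\hG_j''(d_j^\top x).
\end{equation}
So \eqref{eq:S} holds with $\hG(\hat y)=\sum_j\hG_j(\hat y_j)$ and $S=0$,
and \eqref{eq:jac} follows as above.
\end{remark}

\begin{remark}
Theorem~\ref{thm:tree} also preserves strong convexity in the uniform
sense: if $G_i''\geq\mu>0$ for all $i$, then $\hG_j''\geq\mu/(n-1)$. To see
this, choose $v$ such that $\hD^\top v$ is the $j$-th unit vector, and put
$u=Uv$. Then $w_j=v^\top Hv=u^\top Lu\geq\mu\|D^\top u\|^2$. The values of
$u$ at the ends of the reduced edge $j$ differ by $1$, and these ends are
joined by a path of at most $n-1$ original edges. The Cauchy--Schwarz
inequality gives $\|D^\top u\|^2\geq1/(n-1)$.
\end{remark}

\section{Application to resistor and memristor networks}\label{sec:app}

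\subsection{Resistor networks}

For a resistor, $G_j$ is the co-content \cite{millar} and $G_j'(V)$ is the
current at voltage $V$. The functions $\hg_j$ constructed in
Proposition~\ref{prop:current} are the current--voltage characteristics of
the reduced resistors.

A connected set of central nodes adjacent to three boundary nodes creates
a triangle in the reduced graph. In the situation of
Theorem~\ref{thm:tree}, every such set therefore touches at most two
boundary nodes. The following example shows what can happen when there is
a third.

\begin{example}\label{ex:star}
Join one central node, with potential $z_0$, to $k$ boundary nodes by
diodes with co-content $e^V-V$, where $V=z_0-x_a$ on the edge to node $a$.
Put $\sigma=\sum_a e^{-x_a}$. The current at the central node is
$e^{z_0}\sigma-k$, so Assumption~\ref{ass} holds with $z_0=\ln(k/\sigma)$.
By \eqref{eq:grad},
\[
\frac{\partial\hK}{\partial x_1}=1-\frac{k\,e^{-x_1}}{\sigma},\qquad
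-\frac{\partial^2\hK}{\partial x_1\partial x_2}
=\frac{k\,e^{-x_1-x_2}}{\sigma^2}.
\]
For $k=2$ take $\hD=(1,-1)^\top$ and $P=(1,0)$. The reduced current is
$f=\partial\hK/\partial x_1=\tanh\frac{x_1-x_2}{2}$, in agreement with
\cite[Example 3.2]{sbh}.

For $k=3$ the reduced graph is a triangle. At $x=(0,0,t)$, the weight of
the edge between nodes $1$ and $2$ is $3/(2+e^{-t})^2$. It varies with $t$
although $x_1-x_2$ is fixed, so \eqref{eq:nec} cannot hold and the network
is not Kron reducible. By Theorem~\ref{thm:general}, no choice of $\hG$
and $S$ satisfies \eqref{eq:S}.
\end{example}

\subsection{Memristor networks}

As explained in \cite[Section 3.2]{sbh}, networks of flux-controlled
memristors obey the same equations, with nodal fluxes in place of
potentials and charges in place of currents. Both theorems apply
unchanged. The vector $f$ then consists of the charges on the reduced
edges, and $w_j$ is the memductance of the $j$-th reduced memristor.

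\section{Outlook}\label{sec:out}

Under Assumption~\ref{ass}, a network is Kron reducible exactly when
$W(x)\hD^\top$ is a Jacobian. Its product with $\hD$ always is one, by
\eqref{eq:hess}, so only cycles of the reduced graph can obstruct the
reduction. The reduced graph itself can be read off from the original
graph, which answers the request in \cite[Section 4]{sbh} for a way to
check that it is constant. Conditions \eqref{eq:jac} and \eqref{eq:S},
however, still involve the solution $z_C(x)$. We leave open how to test
them directly from the functions $G_j$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By \eqref{eq:LU}, the matrix $H=U^\top LU$ is symmetric, and
$\one^\top H=\one^\top LU=0$, where $\one$ denotes a vector of ones. With
$e_a$ the unit vectors of $\R^B$, it follows that
\[
H=\sum_{a<b}(-H_{ab})(e_a-e_b)(e_a-e_b)^\top .
\]
So it suffices to show, for distinct $a,b\in B$, that $H_{ab}<0$ if a
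central path joins $a$ to $b$, and that $H_{ab}=0$ otherwise.

Let $u$ be column $b$ of $U$. Then $u_b=1$, and $u$ vanishes at the other
boundary nodes. For every node $p$ we have
$(Lu)_p=\sum_{q\sim p}c_{pq}(u_p-u_q)$, where the sum runs over the
neighbors of $p$ and $c_{pq}=-L_{pq}>0$. Thus \eqref{eq:LU} says that the
value of $u$ at a central node is a weighted average of its values at the
neighbors, and that
\begin{equation}\label{eq:Hab}
H_{ab}=-\sum_{q\sim a}c_{aq}u_q .
\end{equation}

Let $N$ consist of $a$ and all nodes joined to $a$ by a central path. It
contains the neighbors of $a$ and the neighbors of each central node in
$N$. If $u$ attains its maximum or minimum over $N$ at a central node,
then by averaging it takes the same value at every neighbor of that node.
This value therefore spreads along a central path back to $a$. Hence both
extremes of $u$ on $N$ are attained on $N\cap B$.

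If $b\notin N$, then $u=0$ on $N$, and \eqref{eq:Hab} gives $H_{ab}=0$. If
$b\in N$, then $u\geq0$ on $N$. Let $q$ be the node following $a$ on a
central path to $b$. If $u_q$ were zero, this minimum would spread along
the path to $b$, contradicting $u_b=1$. So $u_q>0$, and \eqref{eq:Hab}
gives $H_{ab}<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen}
Y. Chen, ``Exact incompressibility and an approximation lower bound for
three-terminal power-law networks'', arXiv:2612.22878, 2026.

\bibitem{cm}
E.B. Curtis, J.A. Morrow, \emph{Inverse Problems for Electrical Networks},
World Scientific, 2000.

\bibitem{db}
F. D\"orfler, F. Bullo, ``Kron reduction of graphs with applications to
electrical networks'', \emph{IEEE Transactions on Circuits and Systems I},
60(1), pp.~150--163, 2013.

\bibitem{ds}
P.G. Doyle, J.L. Snell, \emph{Random Walks and Electric Networks},
Mathematical Association of America, 1984.

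\bibitem{duffin}
R.J. Duffin, ``Nonlinear networks. IIa'', \emph{Bull. Amer. Math. Soc.},
53, pp.~963--971, 1947.

\bibitem{klimm}
M. Klimm, M.E. Pfetsch, R. Raber, M. Skutella, ``Reduction of
potential-based flow networks'', \emph{Mathematics of Operations
Research}, 48(4), pp.~2287--2303, 2023.

\bibitem{kron}
G. Kron, \emph{Tensor Analysis of Networks}, Wiley, New York, 1939.

\bibitem{millar}
W. Millar, ``Some general theorems for non-linear systems possessing
resistance'', \emph{Philosophical Magazine}, Series 7, 42,
pp.~1150--1160, 1951.

\bibitem{minty}
G.J. Minty, ``Monotone networks'', \emph{Proc. Roy. Soc. London A}, 257,
pp.~194--212, 1960.

\bibitem{vds}
A.J. van der Schaft, ``Characterization and partial synthesis of the
behavior of resistive circuits at their terminals'', \emph{Systems \&
Control Letters}, 59, pp.~423--428, 2010.

\bibitem{sbh}
A.J. van der Schaft, B. Besselink, A.-M. Huijzer, ``Kron reduction of
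nonlinear networks'', arXiv:2403.00400, 2024. Statement and equation
numbers refer to the arXiv version.

\end{thebibliography}

\end{document}
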